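# Identification of the gain system with quantized observations, designed thresholds and arbitrary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** Known convergence rates for quantized identification rest on bounded or i.i.d. inputs. This paper removes that restriction for the scalar gain system with Gaussian noise of known variance and an $L$-level sensor with designed thresholds. A Bayesian recursive algorithm with one random shift is shown to converge almost surely whenever the input energy diverges, even under unbounded feedback. For every deterministic input, its mean-square error at each time $k$ is at most a constant times $\Delta_k^2$, where $\Delta_k$ solves an explicit scalar recursion. No design that keeps this order at all times can improve on it along a subsequence. If the input amplitude is nondecreasing up to a fixed factor, $\Delta_k^2$ is the minimax order at every horizon. For deterministic inputs of divergent energy, the quantized Cramér–Rao bound is asymptotically attainable if and only if the latest input carries a vanishing share of the energy. For the input $a^k$, the minimax error has order $a^{-2k}$, $k^2L^{-2k}$ or $L^{-2k}$ according as $1<a<L$, $a=L$ or $a>L$.

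**Keywords** system identification, quantized observation, unbounded input, threshold design, convergence rate, minimax lower bound

## 1 Introduction

When the output of $y_k=\phi_k\theta+d_k$ is measured exactly, the effect of the input on identification is fully understood. For every nonzero deterministic input, least squares (LS) has mean-square error $\sigma^2/\sum_{i\le k}\phi_i^2$. Many sensors, however, report only which of several intervals contains the output [1]. A larger input then has two effects. It suppresses the noise, but it also magnifies any misplacement of the thresholds.

Guo and Zhao [2] studied this system with thresholds centered at the predicted output. They assumed a known parameter bound, bounded inputs and $\liminf k^{-1}\sum_{i\le k}\phi_i^2>0$. They proved mean-square and almost sure convergence. With one threshold and the best gain, their error $\tilde\theta_k$ satisfies
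$$\limsup_{k\to\infty}\Big(E\tilde\theta_k^2\cdot\sum_{i=1}^k\phi_i^2\Big)\le\frac{\pi\sigma^2}{2}.$$
They also minimized the corresponding bound for several thresholds.

Later work treats vector parameters. Asymptotic efficiency under bounded persistent excitations was obtained in [3], and without projection in [4]. Refs. [5, 6] proved consistency under non-persistent excitation, again with bounded regressors. With designed thresholds, the optimal constant is known for constant inputs [7, 8] and i.i.d. inputs [9], and Ref. [10] gave order-optimal sample complexities for constant inputs. Ref. [11] reached the unquantized bound in a different model, where the sensor processes past outputs before sending a bit. These results do not determine the accuracy that a threshold sensor allows under a general input.

This paper addresses that question for the gain system with Gaussian noise. The answer is expressed through the recursion
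$$\Delta_k=\frac1L\,\Delta_{k-1}+\Big(1-\frac1L\Big)\Big(\frac1{\Delta_{k-1}^{2}}+\frac{\phi_k^2}{\sigma^2}\Big)^{-1/2}.$$
One algorithm has all of the following properties. The first allows feedback, and the others concern deterministic inputs.

1. It converges almost surely whenever $\sum\phi_k^2=\infty$, with no bound on the input or the parameter (Theorem 1).
2. Its worst-case mean-square error on the prior interval is at most $C\Delta_k^2$ for every input and every $k$, where $C$ depends only on $L$ (Theorem 2).
3. No design can keep this order at all times and beat it along a subsequence. If the amplitude is nondecreasing up to a fixed factor, the order is minimax at each horizon (Theorem 3). The first statement also yields a necessary and sufficient condition for the LS order (Corollary 1).
4. If $\sum\phi_k^2=\infty$ and $\phi_k^2/\sum_{i\le k}\phi_i^2\to0$, it attains the optimal constant. If the energy diverges but this ratio does not tend to zero, no design does (Theorem 4).

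Several ingredients are classical. Placing thresholds by the posterior goes back to Horstein [12], and log-concave posteriors were used for one-bit Gaussian estimation in [13]. The functional $(\int p^{1/3})^3$ and the cube-root spacing of thresholds come from Panter and Dite [14]. The averaged posterior norms used below are those of Arimoto's conditional entropy [15]. The critical growth factor $L$ parallels the data-rate theorem of control [16]. The main new step is a pair of one-step estimates, for the exponents $1/3$ and $2$, that match at every signal-to-noise ratio and can be iterated without accumulating constants.

Section 2 states the problem. Section 3 gives the algorithm, its convergence and its rate. Section 4 proves the lower bounds and treats the optimal constant. Section 5 works out examples, and Section 6 concludes. The technical lemmas are in the Appendix.

## 2 Problem formulation

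The system is
$$y_k=\phi_k\theta+d_k,\qquad k\ge1,\tag{1}$$
with known input $\phi_k\in\mathbb R$ and unknown $\theta\in\mathbb R$. Fix an integer $L\ge2$. At time $k$, $L-1$ thresholds divide the line into $L$ intervals, and the observation $q_k$ is the index of the interval containing $y_k$.

**Assumption 1.** The $d_k$ are i.i.d. $N(0,\sigma^2)$ with known $\sigma>0$.

**Assumption 2.** The inputs are deterministic real numbers.

A *design* has a random seed $\xi$, independent of the noise and with a law free of $\theta$. Put $\mathcal F_k=\sigma(\xi,q_1,\dots,q_k)$. The thresholds at time $k$ are $\mathcal F_{k-1}$-measurable, and they may coincide or be infinite. The estimate $\hat\theta_k$ is $\mathcal F_k$-measurable. Under Assumption 2, a design may use the whole input sequence. For a given $\bar\theta>0$, define
$$\tilde\theta_k=\hat\theta_k-\theta,\qquad R_k=\sup_{|\theta|\le\bar\theta}E_\theta\tilde\theta_k^2,\qquad s_k=\frac{\sigma}{|\phi_k|},\qquad S_k=\bar\theta^{-2}+\sum_{i=1}^k s_i^{-2}.\tag{2}$$

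A step with $\phi_k=0$ carries no information. At such a step $s_k=\infty$ and all recursions below stay unchanged. Otherwise, quantizing $y_k$ amounts to quantizing $y_k/\phi_k=\theta+s_kZ_k$ with $Z_k\sim N(0,1)$. Thresholds and cells are indexed on this scale.

Let $F$ and $f$ be the standard normal distribution and density functions. For noise level $s$ and thresholds $-\infty=t_0\le t_1\le\dots\le t_L=\infty$, cell $j$ has probability
$$\ell_j(x)=F\Big(\frac{t_j-x}{s}\Big)-F\Big(\frac{t_{j-1}-x}{s}\Big)\tag{3}$$
at parameter value $x$. This function is log-concave, being a convolution of log-concave functions. The Fisher information of the observation is $s^{-2}I((t-x)/s)$, where
$$I(b)=\sum_{j=1}^L\frac{(f(b_{j-1})-f(b_j))^2}{F(b_j)-F(b_{j-1})}=1-E\,\mathrm{Var}(Z\mid\text{cell of }Z).\tag{4}$$
Here $Z\sim N(0,1)$, the cells are cut by $b$, and empty cells contribute zero.

The function $I$ is continuous on the compact set of ordered vectors in $[-\infty,\infty]^{L-1}$. Its maximizers are the least-squares optimal $L$-cell quantizers of $Z$. There is exactly one, the Lloyd–Max quantizer $b^*$, and its thresholds are finite and distinct [17, Sections 4 and 5]. Put $\eta=I(b^*)$. For $L=2$, $\eta=2/\pi$.

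Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change between occurrences. The notation $u\asymp v$ means $cv\le u\le Cv$.

## 3 Identification with arbitrary inputs

### 3.1 Identification algorithm

Draw $U\sim N(0,\bar\theta^2/2)$ once, independently of the noise. Let $p_0$ be the $N(0,\bar\theta^2)$ density. Write $m_k$ and $V_k$ for the mean and variance of $p_k$, and put $\rho_k=\sqrt{V_{k-1}}/s_k$. For $j=1,\dots,L-1$, define $t_{k,j}$ by
$$t_{k,j}=m_{k-1}+s_kb_j^*\qquad\text{if }\rho_k\le1,\tag{5}$$
$$\int_{-\infty}^{t_{k,j}}p_{k-1}^{1/3}=\frac jL\int_{\mathbb R}p_{k-1}^{1/3}\qquad\text{if }\rho_k>1.\tag{6}$$
Set the sensor thresholds to $\phi_k(t_{k,j}-U)$, so that $q_k=j$ means $t_{k,j-1}<y_k/\phi_k+U\le t_{k,j}$. With $\ell_{k,j}$ given by (3), update
$$p_k=\frac{p_{k-1}\ell_{k,q_k}}{\int p_{k-1}\ell_{k,q_k}},\qquad\hat\theta_k=m_k-U.\tag{7}$$

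**Remark 1.** The algorithm needs no projection, no future input and no horizon. Each $p_k$ is positive, smooth and log-concave. The state is a density, so the algorithm requires one-dimensional integrations and, unlike that of [2], does not have fixed memory.

The rate sequence is defined by $\Delta_0=\bar\theta$ and
$$\Delta_k=\Delta_{k-1}\,g(r_k),\qquad r_k=\frac{\Delta_{k-1}}{s_k},\qquad g(u)=\frac1L+\frac{1-1/L}{\sqrt{1+u^2}}.\tag{8}$$
The function $g$ is decreasing on $[0,\infty)$, and
$$1-g(u)\asymp\min\{1,u^2\},\quad g(u)-\frac1L\asymp\min\Big\{1,\frac1u\Big\},\quad g\Big(\frac u2\Big)-g(u)\asymp\min\Big\{u^2,\frac1u\Big\}.\tag{9}$$
The next proposition is proved in the Appendix.

**Proposition 1.** For every input sequence, the following hold.

i) $S_k\Delta_k^2\ge1$, and
$$\frac{\Delta_{k-1}}L+\frac1{2\sqrt{S_k}}\le\Delta_k\le\frac{\Delta_{k-1}}L+s_k.\tag{10}$$

ii) $\Delta_k\to0$ if and only if $\sum\phi_k^2=\infty$.

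iii) If $\limsup S_k/S_{k-1}<L^2$, then $S_k\Delta_k^2$ is bounded. If $S_k/S_{k-1}\ge L^2$ for all large $k$, then $S_k\Delta_k^2\to\infty$.

**Remark 2.** Recursion (8) averages the old standard deviation with its Kalman update. The Riccati-type recursions of [2, 18] average variances instead.

### 3.2 Properties of the identification algorithm

The Lyapunov function is $W(p)=(\int p^{1/3})^3$. Lemma A1 gives
$$V_k\le W(p_k)\le324V_k.\tag{11}$$
Let $P_j=\int p_{k-1}\ell_{k,j}$, and let $p^{(j)}=p_{k-1}\ell_{k,j}/P_j$ be the possible values of $p_k$. By Lemma A2, there is $A=A(L)\ge1$ such that
$$\sum_jP_jW(p^{(j)})=\Gamma_kW(p_{k-1}),\qquad\Gamma_k\le g(\rho_k/A)^2.\tag{12}$$

**Theorem 1.** Let $\{\mathcal G_k\}$ be a filtration such that $U$ is $\mathcal G_0$-measurable and $\phi_k$ is $\mathcal G_{k-1}$-measurable. Suppose that $d_k\sim N(0,\sigma^2)$ is $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$. Then, for every $\theta\in\mathbb R$, algorithm (5)–(7) satisfies
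$$\hat\theta_k\to\theta\quad\text{a.s. on }\Big\{\sum_k\phi_k^2=\infty\Big\}.$$

*Proof.* Put $x=\theta+U$, $H_k=1/p_k(x)$ and $N_k=W(p_k)/p_k(x)$. Given $\mathcal G_{k-1}$, the event $q_k=j$ has probability $\ell_{k,j}(x)>0$. Hence (7) and (12) give
$$E[H_k|\mathcal G_{k-1}]=\sum_j\frac{P_j}{p_{k-1}(x)}=H_{k-1},\qquad E[N_k|\mathcal G_{k-1}]=\sum_j\frac{P_jW(p^{(j)})}{p_{k-1}(x)}=\Gamma_kN_{k-1}.$$
Thus $H_k/H_0$ and $N_k/N_0$ are nonnegative supermartingales. Almost surely both converge to finite limits, and $\sum N_{k-1}(1-\Gamma_k)<\infty$. By (9) and (12),
$$\sum_kN_{k-1}\min\{1,V_{k-1}\phi_k^2/\sigma^2\}<\infty\quad\text{a.s.}$$
If $\lim N_k>0$, then $V_k\ge N_k/(324H_k)$ is bounded away from zero, which forces $\sum\phi_k^2<\infty$. So $N_k\to0$ a.s. on the event in the theorem.

It remains to bound the error by $N_k$. Lemma A1 i) gives $p_k(x)\le V_k^{-1/2}$, so $V_k^{3/2}\le N_k$. Let $m'$ be the median of $p_k$. By Lemma A1 iii) and log-concavity, $p_k\ge p_k(x)/2$ between $x$ and $m'$. Hence $|x-m'|^3\le2N_k$. Since $|m_k-m'|\le\sqrt{V_k}$, we obtain $|\tilde\theta_k|=|m_k-x|\le3N_k^{1/3}$. ∎

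**Remark 3.** The excitation condition cannot be weakened. For a deterministic input with $\sum\phi_k^2<\infty$, the laws of $\{y_k\}$ under different parameters are equivalent, so no consistent estimator exists.

**Theorem 2.** Under Assumptions 1 and 2, algorithm (5)–(7) satisfies
$$E_\theta\tilde\theta_k^2\le C\,\mathrm e^{\theta^2/\bar\theta^2}\Delta_k^2\qquad\text{for all }\theta\in\mathbb R,\ k\ge1.$$
In particular, $R_k\le C\Delta_k^2$.

*Proof.* First run the algorithm with $U=0$, and let $\mathcal R_k(x)$ be its mean-square error at parameter value $x$. Draw the parameter from $p_0$. Then $p_k$ is the posterior density, and
$$v_k:=EV_k=\int\mathcal R_k\,p_0 .$$
Put $w_k=W(p_k)/(18A)^2$. By (11), $w_0\le\bar\theta^2$ and $\rho_k/A\ge\sqrt{w_{k-1}}/s_k$. So (12) yields
$$E[w_k|\mathcal F_{k-1}]\le T_k(w_{k-1}),\qquad T_k(w)=w\,g(\sqrt w/s_k)^2 .$$
With $K(w)=w/(1+w/s_k^2)$, the map $T_k$ is a positive combination of $w$, $K(w)$ and $\sqrt{wK(w)}$. It is therefore increasing and concave. Also $T_k(\Delta_{k-1}^2)=\Delta_k^2$. Jensen's inequality and induction give $Ew_k\le\Delta_k^2$, and hence
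$$v_k\le C\Delta_k^2.\tag{13}$$

Now restore $U$ and fix $\theta$. Given $U$, the observations are those of the unshifted algorithm at parameter value $\theta+U$. Let $u_\theta$ be the $N(\theta,\bar\theta^2/2)$ density. Then
$$E_\theta\tilde\theta_k^2=\int\mathcal R_k\,u_\theta,\qquad\frac{u_\theta(x)}{p_0(x)}=\sqrt2\exp\frac{x^2/2-(x-\theta)^2}{\bar\theta^2}\le\sqrt2\,\mathrm e^{\theta^2/\bar\theta^2}.\tag{14}$$
Combining (13) and (14) proves the theorem. ∎

By Proposition 1 ii), the estimate converges in mean square for every deterministic input of divergent energy.

## 4 Optimality of the convergence rate

### 4.1 Lower bounds for all designs

**Theorem 3.** Under Assumptions 1 and 2, every design has the following properties.

i) For every input sequence and every $n\ge1$,
$$R_n\ge c\,\Delta_n^2\Big(1+\max_{1\le k<n}\frac{R_k}{\Delta_k^2}\Big)^{-3},\tag{15}$$
where an empty maximum is zero. Thus $\sup_kR_k/\Delta_k^2<\infty$ implies $\inf_kR_k/\Delta_k^2>0$.

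ii) Suppose that, for some $\kappa\ge1$,
$$|\phi_i|\le\kappa|\phi_k|\quad\text{whenever }i\le k\text{ and }\phi_k\ne0.\tag{16}$$
Then $R_n\ge c\kappa^{-2}\Delta_n^2$ for every $n$. Together with Theorem 2, this gives
$$c\kappa^{-2}\Delta_n^2\le\inf_{\text{designs}}R_n\le C\Delta_n^2.$$

*Proof.* Give $\theta$ the prior density
$$\bar\theta^{-1}\cos^2\big(\pi x/(2\bar\theta)\big),\qquad|x|\le\bar\theta.\tag{17}$$
It is log-concave, with Fisher information $\pi^2/\bar\theta^2$. In this proof, $p_k$ and $V_k$ denote the posterior density and variance under the given design. Each $p_k$ is continuous and log-concave.

Put $Y_k=\sqrt{\Delta_k}\,\|p_k\|_2$ and $\zeta_k=EY_k$, so that $\zeta_0\le1$. Lemma A1 and Jensen's inequality give
$$R_k\ge EV_k\ge c\Delta_k^2\,EY_k^{-4}\ge c\Delta_k^2\,\zeta_k^{-4}.\tag{18}$$
It therefore suffices to bound $\zeta_n$ from above.

Consider a step with $\phi_k\neq0$, and write $Y=Y_{k-1}$, $r=r_k$ and $\vartheta=\min\{r^2,1/r\}$. Lemma A3, with $\varrho=r/Y^2$, gives
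$$E[Y_k|\mathcal F_{k-1}]\le Y\Big(\frac{g(r)}{g(Br/Y^2)}\Big)^{1/2}.$$
We bound the right side by (9) in three cases.

- If $Y^2\ge2B$, it is at most $Y\sqrt{g(r)/g(r/2)}\le(1-c\vartheta)Y$.
- If $Y^2<2B$ and $r>1$, it is at most $Y\sqrt{Lg(r)}\le Y+C\vartheta$.
- If $Y^2<2B$ and $r\le1$, it is at most $Y+C\vartheta Y^{-3}$, because $g(u)^{-1/2}\le1+Cu^2$.

In the last two cases $Y$ is bounded. So in every case the right side is at most
$$(1-c\vartheta)Y+C\vartheta\big(1+\mathbf 1_{[r\le1]}Y^{-3}\big),$$
where we may take $c\le1$. Taking expectations, we obtain
$$\zeta_k\le\max\big\{\zeta_{k-1},\ C\big(1+\mathbf 1_{[r_k\le1]}EY_{k-1}^{-3}\big)\big\}.\tag{19}$$

i) Let $K=1+\max_{1\le k<n}R_k/\Delta_k^2$. Then $EV_k\le K\Delta_k^2$ for $0\le k<n$. By (18),
$$EY_k^{-3}\le(EY_k^{-4})^{3/4}\le CK^{3/4}.$$
Now (19) gives $\zeta_n\le CK^{3/4}$, and (18) gives (15).

ii) Let $\zeta^*=\max\{1,\zeta_0,\dots,\zeta_n\}$, which is finite since $\zeta_k\le\sqrt L\,\zeta_{k-1}$. If $r_k>1$ or $\phi_k=0$, then $\zeta_k\le\max\{\zeta_{k-1},C\}$.

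Now let $k\le n$ and $0<r_k\le1$. By $I\le1$ and Lemma A3, the information $J_k$ of Lemma A4 satisfies
$$J_k\le\frac{\pi^2}{\bar\theta^2}+\sum_{i\le k,\ r_i\le1}s_i^{-2}+C\zeta^*\sum_{i\le k,\ r_i>1}s_i^{-3/2}\Delta_{i-1}^{-1/2}.$$
By (9), the terms of the two sums obey
$$s_i^{-2}\le C(\Delta_i^{-2}-\Delta_{i-1}^{-2})\ \text{ if }r_i\le1,\qquad\Delta_{i-1}^{-1/2}\le C(\Delta_i^{-1/2}-\Delta_{i-1}^{-1/2})\ \text{ if }r_i>1.$$
Moreover, (16) and $r_k\le1$ give $s_i\ge s_k/\kappa\ge\Delta_k/\kappa$. Since $\Delta_i$ is nonincreasing, telescoping yields $J_k\le C\kappa^{3/2}\zeta^*\Delta_k^{-2}$. By Lemma A4,
$$\zeta_k^4\le\Delta_k^2\,(E\|p_k\|_\infty)^2\le\Delta_k^2J_k\le C\kappa^{3/2}\zeta^*.$$
Combining the two kinds of steps gives $\zeta^*\le\max\{C,(C\kappa^{3/2}\zeta^*)^{1/4}\}$. Thus $\zeta^*\le C\kappa^{1/2}$, and (18) completes the proof. ∎

Part i) identifies the inputs for which quantization costs only a constant factor relative to LS.

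**Corollary 1.** Under Assumptions 1 and 2, a design with $\sup_kS_kR_k<\infty$ exists if and only if $\sup_kS_k\Delta_k^2<\infty$. In that case, (5)–(7) is such a design.

*Proof.* Sufficiency follows from Theorem 2. Conversely, suppose $R_k\le K/S_k$ for all $k$. Proposition 1 i) gives $R_k\le K\Delta_k^2$. Then (15) gives $K/S_n\ge c(1+K)^{-3}\Delta_n^2$. ∎

### 4.2 Attainability of the optimal constant

The deciding condition is the classical negligibility condition of regression theory,
$$\phi_k^2\Big/\sum_{i=1}^k\phi_i^2\to0.\tag{20}$$

**Theorem 4.** Let Assumptions 1 and 2 hold, with $\sum\phi_k^2=\infty$.

i) Every design satisfies $\liminf\eta S_kR_k\ge1$.

ii) If (20) holds, then algorithm (5)–(7) satisfies, uniformly for $\theta$ in bounded sets,
$$\lim_{k\to\infty}\Big(E_\theta\tilde\theta_k^2\cdot\sum_{i=1}^k\phi_i^2\Big)=\frac{\sigma^2}{\eta}.$$

iii) If (20) fails, every design satisfies $\limsup\eta S_kR_k>1$.

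*Proof.* i) This is the usual van Trees argument. Lemma A4 with prior (17) gives $1/R_k\le\pi^2/\bar\theta^2+\eta S_k$.

ii) Use the notation of the proof of Theorem 2, and fix $\varepsilon\in(0,\eta)$. In Lemma A2 ii), apply the second bound for small $\rho_k$ and the first bound otherwise. This gives $K=K(\varepsilon,L)$ such that
$$V_{k-1}-E[V_k|\mathcal F_{k-1}]\ge(\eta-\varepsilon)\frac{V_{k-1}^2}{s_k^2+KV_{k-1}}.$$
The right side is convex in $V_{k-1}$. By Jensen's inequality,
$$\frac1{v_k}-\frac1{v_{k-1}}\ge\frac{v_{k-1}-v_k}{v_{k-1}^2}\ge\frac{(\eta-\varepsilon)s_k^{-2}}{1+Kv_{k-1}s_k^{-2}}.$$
Condition (20) implies $S_k/S_{k-1}\to1$. Hence (13) and Proposition 1 iii) give $v_{k-1}s_k^{-2}=O(s_k^{-2}/S_{k-1})\to0$. Summing over $k$ and letting $\varepsilon\to0$, we find
$$\limsup\eta S_kv_k\le1.\tag{21}$$

Next we pass from the average error to a fixed $\theta$ with $|\theta|\le T$. Put $\lambda=2\sqrt2\,\mathrm e^{T^2/\bar\theta^2}$. By (14), $\lambda p_0-u_\theta\ge\max\{\lambda p_0/2,u_\theta\}$. So $\bar u_\theta=(\lambda p_0-u_\theta)/(\lambda-1)$ is a smooth density, and its Fisher information satisfies
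$$(\lambda-1)J(\bar u_\theta)\le4\lambda J(p_0)+2J(u_\theta)=(4\lambda+4)/\bar\theta^2.$$
Lemma A4 now shows that both $\int\mathcal R_ku_\theta$ and $\int\mathcal R_k\bar u_\theta$ are at least $(1-o(1))/(\eta S_k)$, uniformly in $|\theta|\le T$. On the other hand, by (21),
$$\int\mathcal R_ku_\theta=\lambda v_k-(\lambda-1)\int\mathcal R_k\bar u_\theta\le\frac{1+o(1)}{\eta S_k}.$$
With (14), this proves ii).

iii) There are $\delta>0$ and an infinite set $\mathcal K$ of times at which $s_k^{-2}\ge\delta S_k$. Suppose that a design, with threshold vectors $t_k$, has $\limsup\eta S_kR_k\le1$. Use prior (17), and put $I_k=I((t_k-\theta)/s_k)\le\eta$. Lemma A4 gives
$$1/R_k\le\pi^2/\bar\theta^2+\eta S_k-s_k^{-2}E(\eta-I_k).$$
Therefore $E(\eta-I_k)\to0$ along $\mathcal K$. The function $I$ is continuous on a compact set and has the unique maximizer $b^*$. So $(t_{k,1}-\theta)/s_k\to b_1^*$ in probability along $\mathcal K$.

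However, $t_{k,1}$ is $\mathcal F_{k-1}$-measurable. For $k\in\mathcal K$, Lemma A4 and $J_{k-1}\le\pi^2S_k$ give
$$P\big(|t_{k,1}-s_kb_1^*-\theta|\le\varepsilon s_k\big)\le2\varepsilon s_kE\|p_{k-1}\|_\infty\le\varepsilon s_k\sqrt{J_{k-1}}\le\frac{\pi\varepsilon}{\sqrt\delta}.$$
For $\varepsilon<\sqrt\delta/\pi$ this is a contradiction. ∎

**Remark 4.** The vector $b^*$ is symmetric, by uniqueness. So for even $L$, the number $\sigma^2/\eta$ is the optimized upper bound in [2, Theorems 3 and 7]. Bounded persistent excitation implies (20). Theorem 4 thus replaces the input assumption of [2] by a condition that, for inputs of divergent energy, is both necessary and sufficient.

## 5 Examples

In this section, the constants in $\asymp$ may also depend on $\sigma$, $\bar\theta$ and the input.

**1) Subexponential inputs.** Condition (20) holds for $\phi_k=k^\alpha$ with $\alpha\ge-1/2$, and for $\phi_k=\exp(k^\alpha)$ with $0<\alpha<1$. Algorithm (5)–(7) attains the constant $\sigma^2/\eta$ for all these inputs.

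A change of algorithm is needed here. Take $\phi_k=k^2$ in the algorithm of [2], with its parameter $\gamma\in(0,1]$ and largest quantization value $\beta$. Its steps satisfy $|\hat\theta_k-\hat\theta_{k-1}|\le\beta/k^2$. Suppose it were strongly consistent at two values $\theta_1\ne\theta_2$. For a large fixed $n$, the event $|\hat\theta_n-\theta_1|<|\theta_1-\theta_2|/2$ would then have probability one under $\theta_1$ and zero under $\theta_2$. This is impossible, because the two laws of $(y_1,\dots,y_n)$ are equivalent.

**2) Exponential inputs.** Let $\phi_k=a^k$ with $a>1$. Then (16) holds with $\kappa=1$, and $s_k\asymp S_k^{-1/2}\asymp a^{-k}$. Iterating (10) gives $\Delta_k\asymp\sum_{i=0}^kL^{-(k-i)}a^{-i}$. By Theorems 2 and 3,
$$\inf_{\text{designs}}R_k\asymp\begin{cases}a^{-2k},&1<a<L,\\ k^2L^{-2k},&a=L,\\ L^{-2k},&a>L.\end{cases}$$
For $1<a<L$ the LS order is attained, although Theorem 4 iii) rules out the constant $\sigma^2/\eta$. At $a=L$, noise alone and quantization alone would each allow the order $L^{-2k}$. Together they cost a further factor $k^2$.

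## 6 Conclusion

For the gain system with Gaussian noise and designed thresholds, recursion (8) gives an attainable mean-square rate for every deterministic input, and no design improves on it uniformly in time. The same algorithm attains consistency, the LS order and the optimal constant whenever any design does.

Three restrictions remain. The matching lower bound for a design tuned to a single horizon is proved only under (16). Under feedback, only convergence is proved. The algorithm propagates a density, and it is not shown here that fixed memory suffices for the rate $\Delta_k^2$. Vector parameters are a natural next problem.

## References

1. Wang L Y, Zhang J F, Yin G. System identification using binary sensors. IEEE Trans Autom Control, 2003, 48: 1892–1907
2. Guo J, Zhao Y L. Identification of the gain system with quantized observations and bounded persistent excitations. Sci China Inf Sci, 2014, 57: 012205
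3. Wang Y, Zhao Y L, Zhang J F. Asymptotically efficient quasi-Newton type identification with quantized observations under bounded persistent excitations. Automatica, 2024, 166: 111722
4. Li X, Shao M, Zhang J F, et al. Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214, 2026
5. Zhang L, Zhao Y L, Guo L. Identification and adaptation with binary-valued observations under non-persistent excitation condition. Automatica, 2022, 138: 110158
6. Zheng X, Jin Y, Liu Y, et al. $\ell_1$-based adaptive identification under quantized observations with applications. arXiv:2510.18738, 2025
7. Farias R C, Brossier J M. Adaptive quantizers for estimation. arXiv:1210.3583, 2012
8. Kipnis A, Duchi J C. Mean estimation from one-bit measurements. arXiv:1901.03403, 2019
9. You K. Recursive algorithms for parameter estimation with adaptive quantizer. Automatica, 2015, 52: 192–201
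10. Lau I, Scarlett J. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026
11. Liu X, Ke J, Shao M, et al. Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964, 2026
12. Horstein M. Sequential transmission using noiseless feedback. IEEE Trans Inf Theory, 1963, 9: 136–143
13. Kipnis A, Duchi J C. Mean estimation from adaptive one-bit measurements. arXiv:1708.00952, 2017
14. Panter P F, Dite W. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. Proc IRE, 1951, 39: 44–48
15. Arimoto S. Information measures and capacity of order $\alpha$ for discrete memoryless channels. In: Topics in Information Theory. Amsterdam: North-Holland, 1977. 41–52
16. Nair G N, Evans R J. Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J Control Optim, 2004, 43: 413–436
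17. Graf S, Luschgy H. Foundations of Quantization for Probability Distributions. Berlin: Springer, 2000
18. Ribeiro A, Giannakis G B, Roumeliotis S I. SOI-KF: distributed Kalman filtering with low-cost communications using the sign of innovations. IEEE Trans Signal Process, 2006, 54: 4782–4795
19. Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. Random Struct Algorithms, 2007, 30: 307–358
20. Gill R D, Levit B Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995, 1: 59–79

## Appendix

**Proof of Proposition 1.** i) By induction, $\Delta_k\ge(\Delta_{k-1}^{-2}+s_k^{-2})^{-1/2}\ge S_k^{-1/2}$. The middle term is also at most $s_k$. Inserting both bounds in (8) gives (10).

ii) If $\Delta_k\to0$, then $S_k\to\infty$ by i). If $\Delta_k\downarrow\delta>0$, then $\prod g(r_k)>0$. By (9), $\sum\min\{1,\delta^2s_k^{-2}\}<\infty$, so $\sum\phi_k^2<\infty$.

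iii) Put $x_k=\Delta_k\sqrt{S_k}$ and $u_k=(S_k/S_{k-1}-1)^{1/2}$. Then
$$x_k=\sqrt{1+u_k^2}\;x_{k-1}\,g(u_kx_{k-1}),$$
and the right side increases with $x_{k-1}$. Suppose $\sqrt{1+u_k^2}\le a<L$ for $k>k_0$. Choose $u_*>0$ with $\sqrt{1+u_*^2}\,g(1)\le1$. Let $X\ge x_{k_0}$. For $\sqrt{1+u^2}\le a$, the quantity $\sqrt{1+u^2}\,g(uX)$ is at most

- $(1+u^2)(1-cu^2X^2)$ if $uX\le1$;
- $\sqrt{1+u_*^2}\,g(1)$ if $uX>1$ and $u\le u_*$;
- $a\,g(u_*X)$ if $u>u_*$.

For large $X$ all three bounds are at most one. Induction gives $x_k\le X$ for $k\ge k_0$. Finally, if $S_k\ge L^2S_{k-1}$, then (10) gives $x_k\ge x_{k-1}+1/2$. ∎

The first lemma collects standard facts on log-concave densities.

**Lemma A1.** Let $X$ have a continuous log-concave density $p$, with maximum $M$, variance $V$ and distribution function $G$.

i) $1/12\le M^2V\le1$ and $E(X-EX)^4\le CV^2$.

ii) $M^{\alpha-1}\le\int p^\alpha\le\alpha^{-1}M^{\alpha-1}$ for $0<\alpha<1$, and $M/2\le\int p^2\le M$.

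iii) $p(x)\ge M\min\{G(x),1-G(x)\}$.

*Proof.* The upper bounds in i) follow from [19, Lemma 5.5 and Theorem 5.22]. The lower bound holds because a uniform density minimizes the variance among densities bounded by $M$.

Place the mode at $0$. Log-concavity gives $p(\alpha x)\ge p(x)^\alpha M^{1-\alpha}$ and $p(x/2)^2\ge Mp(x)$. Integrating these gives two of the bounds in ii). The other two follow from $p\le M$.

For $x,u\ge0$, log-concavity gives $Mp(x+u)\le p(x)p(u)$. Integrating over $u\ge0$ yields $M(1-G(x))\le p(x)$. The case $x\le0$ is symmetric. ∎

**Lemma A2.** Let $p$ be a positive continuous log-concave density with mean $m$ and variance $V$. Let $s>0$ and $\rho=\sqrt V/s$, and choose the thresholds by (5)–(6). Put $P_j=\int p\ell_j$ and $p^{(j)}=p\ell_j/P_j$.

i) There is $A=A(L)\ge1$ such that $\Gamma:=\sum_jP_jW(p^{(j)})/W(p)\le g(\rho/A)^2$.

ii) The quantity $D:=V-\sum_jP_j\mathrm{Var}(p^{(j)})$ satisfies $D\ge cV\min\{1,\rho^2\}$. If $\rho\le1$, then also $D\ge(\eta-C\rho)V\rho^2$.

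*Proof.* Let $\mu=p^{1/3}/\int p^{1/3}$, and use the same letter for a density and its measure. For every Borel set $Q$,
$$p/3\le\mu\le V^{-1/2},\qquad p(Q)\ge6^{-4}\mu(Q)^5.\tag{A1}$$
These bounds follow from Lemma A1. The last one also uses Hölder's inequality in the form $\int_Qp^{1/3}\le p(Q)^{1/5}(\int p^{1/6})^{4/5}$.

The function $\ell_L(x)=F((x-t_{L-1})/s)$ is increasing. We claim that there are points $x_-<x_+$ with
$$\begin{gathered}p((-\infty,x_-])\ge c,\qquad p([x_+,\infty))\ge c,\qquad x_+-x_-\ge c\sqrt V,\\ \ell_L(x_+)\ge c,\qquad\ell_L(x_+)-\ell_L(x_-)\ge c\min\{1,\rho\}.\end{gathered}\tag{A2}$$

If $\rho\le1$, take the lower and upper quartiles of $p$. They are at least $\sqrt V/2$ apart, since $p\le V^{-1/2}$. By Chebyshev's inequality they lie in $[m-2s,m+2s]$, where $\ell_L\ge c$ and $\ell_L'\ge c/s$.

If $\rho>1$, take $x_-=t_{L-1}$ and $x_+=x_-+\sqrt V/(2L)$. By (6) and (A1), the two half-lines have $\mu$-mass at least $1/(2L)$, and hence $p$-mass at least $c$. Also $\ell_L(x_-)=1/2$ and $\ell_L(x_+)\ge F(1/(2L))$. This proves (A2).

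i) We have $\Gamma=\sum a_j^3$, where $a_j=\int\mu\,\ell_j^{1/3}$. Jensen's inequality gives $a_j^3\le\int\mu\ell_j$. Let $Y=\ell_L(X)^{1/3}$ with $X\sim\mu$. By (A1) and (A2), $a_L\ge c$ and $\mathrm{Var}\,Y\ge c\min\{1,\rho^2\}$. Since $\sum\ell_j=1$,
$$1-\Gamma\ge EY^3-a_L^3=E[(Y-a_L)^2(Y+2a_L)]\ge c\min\{1,\rho^2\}.$$
So $\sqrt\Gamma\le1-\varepsilon^2\min\{1,\rho^2\}$ for some $\varepsilon=\varepsilon(L)\in(0,1)$.

If $\rho>1$, each cell has $\mu$-mass $1/L$. At distance $u>0$ from cell $j$ we have $\ell_j\le F(-u/s)$. Thus
$$a_j\le\frac1L+\frac{2s}{\sqrt V}\int_0^\infty F(-u)^{1/3}\,\mathrm du\le\frac1L+\frac C\rho .$$
This gives $\sqrt\Gamma\le1/L+C_1/\rho$ for $\rho>1$, with $C_1=C_1(L)$.

Take $A=\max\{1,4C_1\}/\varepsilon$. If $\rho\le\varepsilon A$, then
$$g(\rho/A)\ge1-\rho^2/A^2\ge1-\varepsilon^2\min\{1,\rho^2\}.$$
If $\rho>\varepsilon A$, then $\rho>1$ and $g(\rho/A)\ge1/L+\varepsilon A/(4\rho)\ge1/L+C_1/\rho$. In both cases $g(\rho/A)\ge\sqrt\Gamma$.

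ii) Let $X,X'$ be independent with density $p$. The variance decomposition gives $D=\sum_j\beta_j^2/P_j$, where $\beta_j=\mathrm{Cov}(X,\ell_j(X))$. By (A2),
$$\beta_L=\tfrac12E[(X-X')(\ell_L(X)-\ell_L(X'))]\ge c\sqrt V\min\{1,\rho\}.$$
This proves the first bound.

For $\rho\le1$, write $\ell_j(x)=\psi_j((x-m)/s)$ with $\psi_j(u)=F(b_j^*-u)-F(b_{j-1}^*-u)$. The second derivative of $\psi_j$ is bounded. Taylor's formula and Lemma A1 i) give
$$|P_j-\psi_j(0)|\le C\rho^2,\qquad|\beta_j-\sqrt V\rho\,\psi_j'(0)|\le C\sqrt V\rho^2.$$
Since $\psi_j(0)>0$ and $\sum_j\psi_j'(0)^2/\psi_j(0)=\eta$, the second bound follows. ∎

**Lemma A3.** Let $p$ be a continuous log-concave density. Let $s>0$, $z=\|p\|_2$ and $\varrho=1/(sz^2)$. There is $B=B(L)$ such that, for all thresholds $t$,
$$\Lambda:=\frac1z\sum_j\|p\ell_j\|_2\le g(B\varrho)^{-1/2},\qquad\int p(x)\,I\Big(\frac{t-x}s\Big)\mathrm dx\le C\varrho^{-1/2}.$$

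*Proof.* Let $X$ have the log-concave density $\nu=p^2/z^2$, with distribution function $G$. Then $\Lambda=\sum_j(E\ell_j(X)^2)^{1/2}$ and $\max\nu\ge z^2$. Lemma A1 i) gives $\|X-EX\|_4\le Cz^{-2}$.

*A bound for small $\varrho$.* We have $s\ell_j'(x)=E[Z;\,x+sZ\in\text{cell }j]$. So $|\ell_j'|\le\sqrt{\ell_j}/s$ by the Cauchy–Schwarz inequality, and $\sqrt{\ell_j}$ is $1/(2s)$-Lipschitz. Put $Y=\sqrt{\ell_j(X)}$ and $a=EY$. Then $\|Y-a\|_4\le C\varrho$, and
$$\|Y^2\|_2\le\|a^2+2a(Y-a)\|_2+\|Y-a\|_4^2\le a^2+2\mathrm{Var}\,Y+\|Y-a\|_4^2\le E\ell_j(X)+C\varrho^2.$$
Summing over $j$ gives $\Lambda\le1+C\varrho^2$. Hence, for some $C_2=C_2(L)$,
$$\Lambda^{-2}\ge1-C_2\varrho^2.\tag{A3}$$

*A bound for large $\varrho$.* Put $u=E\ell_1(X)$. Since $\ell_j^2\le\ell_j$, we have $\Lambda\le\sqrt u+\sqrt{(L-1)(1-u)}$. This expression attains its maximum $\sqrt L$ only at $u=1/L$. So if $\min\{u,1-u\}<1/(2L)$, then $\Lambda^2\le L(1-c)$.

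Otherwise $t_1$ is finite. Choose $K$ with $F(-K)=1/(4L)$, and let $Q=[t_1-Ks,t_1+Ks]$. Then
$$G(t_1+Ks)\ge\frac1{4L},\qquad1-G(t_1-Ks)\ge\frac1{4L}.$$
Thus either $\nu(Q)\ge1/(8L)$, or $\min\{G,1-G\}\ge1/(8L)$ on $Q$. In the latter case Lemma A1 iii) gives $\nu(Q)\ge csz^2=c/\varrho$.

On $Q$ we have $1-\sum\ell_j^2\ge2\ell_1(1-\ell_1)\ge c$. By the Cauchy–Schwarz inequality, $\Lambda^2\le L\sum_jE\ell_j(X)^2\le L(1-c\nu(Q))$. In all cases, therefore, for some $c_2=c_2(L)>0$,
$$\Lambda^{-2}\ge1/L+c_2\min\{1,1/\varrho\}.\tag{A4}$$

*Combining the bounds.* Choose $c_3>0$ with $g(v)\le1-c_3v^2$ on $[0,1/c_2]$. Take $B\ge1/c_2$ with $c_3B^2\ge C_2$. If $B\varrho\le1/c_2$, then (A3) gives $\Lambda^{-2}\ge g(B\varrho)$. Otherwise (A4) gives $\Lambda^{-2}\ge1/L+1/(B\varrho)\ge g(B\varrho)$. This proves the first claim.

*The information bound.* Put $h(v)=E[Z^2;\,|Z|\ge|v|]$, which is square integrable in $v$. For thresholds $b$ and $v=\min_j|b_j|$, one cell contains $(-v,v)$. By (4),
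$$I(b)\le1-\min_aE[(Z-a)^2;\,|Z|<v]=h(v)\le\sum_{j=1}^{L-1}h(b_j).$$
Finally, $\int p(x)h((t_j-x)/s)\,\mathrm dx\le z\sqrt s\,\|h\|_2=\|h\|_2\,\varrho^{-1/2}$. ∎

The first inequality of the last lemma is that of van Trees [20].

**Lemma A4.** Let Assumptions 1 and 2 hold. Let $\theta$ have a continuously differentiable prior density $p$, with finite variance and $J(p)=\int(p')^2/p<\infty$. For any design, with threshold vectors $t_i$ and posterior densities $p_k$, put
$$J_k=J(p)+\sum_{i=1}^ks_i^{-2}\,E\,I\Big(\frac{t_i-\theta}{s_i}\Big).$$
Then $E\tilde\theta_k^2\ge1/J_k$ and $E\|p_k\|_\infty\le\sqrt{J_k}/2$.

*Proof.* The posterior score $(p_k'/p_k)(\theta)$ is the sum of $(p'/p)(\theta)$ and the terms $(\ell_{i,q_i}'/\ell_{i,q_i})(\theta)$, $i\le k$. Given $\theta$ and $\mathcal F_{i-1}$, the $i$th term has mean zero and variance $s_i^{-2}I((t_i-\theta)/s_i)$. Hence $EJ(p_k)=J_k$.

Integration by parts and the Cauchy–Schwarz inequality give
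$$\mathrm{Var}(p_k)\,J(p_k)\ge1,\qquad\|p_k\|_\infty\le\frac12\int|p_k'|\le\frac12\sqrt{J(p_k)}.$$
Both claims follow from Jensen's inequality and $E\tilde\theta_k^2\ge E\,\mathrm{Var}(p_k)$. ∎
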